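# The efficiency bound for longitudinal data time-varying nonparametric models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of a time-varying mean function that exploit within-subject correlation rely on an exogenous covariate, and they can be inconsistent when the response feeds back into the covariate. We determine how much efficiency can be gained without exogeneity. Each subject has a fixed number of visits. The visit times have smooth, possibly subject-specific densities and do not affect the trajectories. The mean lies in a known periodic Sobolev class of order $s>1$, and the covariate trajectories have $r\ge1$ derivatives and slopes in a known interval $[v_-,v_+]$ containing zero. Under regularity conditions we find the exact local asymptotic minimax constant for integrated squared error, at every law whose observed slopes are interior to this interval. If $r\le s+1$, within-subject dependence gives no gain. If $r>s+1$, exactly the fraction $1-(\arctan v_+-\arctan v_-)/\pi$ of the variance predictable from the other visits can be removed. A three-stage estimator attains the bound without a model for the dependence or the feedback. Whether the mean varies with time can be identified consistently at no cost in the constant.

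**AMS 2000 classifications:** primary 62G08; secondary 62G20, 62H12

**Key words and phrases:** Efficiency bound; Feedback; Longitudinal data; Model identification; Pinsker constant; Time-varying.

## 1 Introduction

Longitudinal studies record a response $Y(t)$ and a covariate $Z(t)$ on each subject at a few irregular times. A flexible description of such data is the time-varying model

$$Y(t)=\mu(t,Z(t))+\varepsilon(t),\qquad \mathrm E\{\varepsilon(t)\mid Z(t)\}=0,\tag{1}$$

studied by Jiang and Wang [9] and by Liu, You and Lian [13]. The errors of one subject are dependent, and a long-standing question is how far this dependence can be used to estimate the mean more precisely.

Lin and Carroll [12] found that conventional kernel estimating equations do best by ignoring the correlation. Wang [21] obtained a gain by using residuals from the other visits, and Chen, Fan and Jin [2] developed a linear minimax theory. Yao and Li [23] worked with the modified Cholesky decomposition, and Liu, You and Lian [13] brought that method to model (1). They subtract from each response a linear prediction of its error from earlier residuals, so that an innovation variance replaces the error variance. For semiparametric efficiency in related models, see [3].

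These gains rest on a condition that (1) does not contain: the errors at the other visits must have mean zero given the current covariate. This exogeneity condition typically fails under feedback, as when dose, diet or body weight responds to a patient's state. The corrected estimator can then be inconsistent and can show time variation where there is none (Example 4.1). Pepe and Anderson [15] identified the difficulty in parametric marginal models, and advised either verifying exogeneity or using working independence. Later parametric work recovers efficiency by assuming or testing that some of the cross-time moment conditions hold [10, 18]. Recent nonparametric theory [11, 14, 20] gives rates and limit laws under exogenous designs. To our knowledge, the efficiency attainable in model (1) without exogeneity has not been determined.

We show that it is governed by the geometry of the covariate trajectories. Let $f$ be the design density and $\sigma^2(t,z)$ the error variance. Let $\tau^2(t,z)$ be the variance left after the best prediction from all other visits of the subject. Suppose that $\mu$ has periodic Sobolev smoothness $s>1$, and that the trajectories have $r$ derivatives with $v_-\le Z'(t)\le v_+$. Under the sampling and regularity conditions of Section 2, the local asymptotic minimax risk is given by Pinsker's formula with variance factor

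$$D=\int\frac{a\sigma^2+(1-a)\tau^2}{f},\qquad a=\begin{cases}(\arctan v_+-\arctan v_-)/\pi,& r>s+1,\\ 1,& r\le s+1.\end{cases}\tag{2}$$

For rough covariates, the advice of Pepe and Anderson is therefore optimal among all estimators. For smooth and slowly moving covariates, almost all of the predictable variance can be removed with no exogeneity assumption.

The reason is as follows. Subtracting a smooth prediction of the error biases the Fourier coefficient at frequency $(k_1,k_2)$ by an average, over subjects, of integrals

$$\int g(t)\exp[-2\pi\mathrm i\{k_1t+k_2Z(t)\}]\,dt$$

with smooth $g$. If $k_1+k_2Z'(t)$ stays far from zero, this integral is negligible for each subject separately, whatever the feedback. The remaining frequencies form a double cone that contains the fraction $a$ of all directions. At such a frequency a trajectory can run along a wave front. A small displacement of the trajectory, proportional to the error, then changes $\mu$ in a way that the other visits do not help to detect. When $r\le s+1$, such displacements are possible in all directions.

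The same geometry separates visible from invisible directions in limited-angle tomography [17]. Subtracting a term of mean zero is the augmentation principle of [19]. We also use Pinsker's filter [16], a local formulation in the manner of Golubev [6], and the van Trees approach to sharp constants [1, 5]. The new elements are the frequency-dependent correction, the least favorable feedback, and the resulting bound (2).

Section 2 constructs the estimator and states the efficiency bound. Section 3 treats model identification, Section 4 gives two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Estimation methodology

### 2.1 Sampling scheme and initial estimator

We observe $n$ independent and identically distributed subjects with $m\ge2$ visits each. The number $m$ is fixed, and $N=nm$. Visits are labelled in random order, so the law $P$ of $(t_{ij},Z_{ij},Y_{ij})_{j\le m}$ is exchangeable. Put $X_{ij}=(t_{ij},Z_{ij})$, and let $O_{ij}\in\mathbb R^{3m-3}$ list the other visits of subject $i$. We drop $i$ for a generic subject. Let $f$ be the density of $X_1$, and define

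$$\mu(x)=\mathrm E(Y_1\mid X_1=x),\qquad \varepsilon_j=Y_j-\mu(X_j),$$

$$\sigma^2(x)=\mathrm{var}(Y_1\mid X_1=x),\qquad \tau^2(x)=\mathrm E\{\mathrm{var}(Y_1\mid X_1,O_1)\mid X_1=x\}.$$

Thus $\mu$ is the target of the pooled smoother. It is the function in (1) when the visit times are independent of the trajectories and any measurement error is independent and centered.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^2)$, and $\|\cdot\|_{C^r}$ for the Hölder norm. For $k\in\mathbb Z^2$ let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$, and put $|g|_s^2=\sum_k|k|^{2s}|\langle g,e_k\rangle|^2$. Fix $s>1$, $r\ge1$, $L>0$ and an interval $V=[v_-,v_+]$ with $v_-<v_+$ and $0\in V$. These are treated as known. Let $\mathcal P(R)$ be the set of laws that satisfy the following conditions.

**Assumption 1:** A latent variable $\xi$ determines trajectories $Z:[0,1]\to[0,1]$ and $Y:[0,1]\to\mathbb R$, measurement errors $\nu_1,\dots,\nu_m$, and densities $q_1,\dots,q_m$ on $[0,1]$ with $\|q_j\|_{C^{s+2}}\le R$. Given $\xi$, the times $t_j$ are independent with densities $q_j$, and $Z_j=Z(t_j)$, $Y_j=Y(t_j)+\nu_j$.

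**Assumption 2:** Almost surely, $\|Z\|_{C^r}\le R$ and $Z'(t)\in V$ for all $t$.

**Assumption 3:** On $[0,1]^2$, the density $f$ is $R$-Lipschitz and $R^{-1}\le f\le R$. Moreover, $\mathrm E(Y_1^4\mid X_1)\le R$ and $|\mu|_s\le R$.

**Remark 1.** Assumption 1 covers independent uniform visit times, jittered schedules, and visit times that depend on the subject's trajectories. No model is imposed on the dependence between $Z(\cdot)$ and $Y(\cdot)$, and $Y(\cdot)$ need only be measurable. The periodic Sobolev norm avoids boundary corrections.

Split the subjects into groups $I_1$ and $I_2$ of size $n_0=\lceil n/\ln n\rceil$ each, and a remaining group $I_3$. From the independent pairs $(X_{i1},Y_{i1})$, $i\in I_1$, compute two initial estimators:

- $\tilde\mu$ is the least squares fit by real trigonometric polynomials with $|k|\le n^{1/(2s+2)}$, truncated to $[-\ln n,\ln n]$.
- $\tilde f$ is the histogram on squares of side $1/\lceil n^{1/8}\rceil$, raised to $1/\ln n$ wherever it is smaller.

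The weighted residuals are $\tilde\varepsilon_{ij}=\{Y_{ij}-\tilde\mu(X_{ij})\}/\tilde f(X_{ij})$.

### 2.2 Fitting the within-subject dependence

We predict the residual by a smooth function of $(X_{ij},O_{ij})$. Fix a sequence $G_1=0,G_2,\dots$ that is dense, for the supremum norm, in $C_c^\infty((0,1)^2\times\mathbb R^{3m-3})$. Let $\mathcal G_n=\{G_1,\dots,G_{p_n}\}$, where $p_n$ is the largest integer $p\le\ln n$ such that $\max_{l\le p}\|G_l\|_{C^p}\le\ln n$. Then $p_n\to\infty$. Let $\hat G$ minimize

$$\hat M(G)=\frac1{n_0}\sum_{i\in I_2}\{\tilde\varepsilon_{i1}-G(X_{i1},O_{i1})\}^2$$

over $\mathcal G_n$. With $a$ as in (2), let $\hat D$ be $a\hat M(0)+(1-a)\hat M(\hat G)$, truncated to $[1/\ln n,\ln n]$.

### 2.3 Improved estimator of the mean function

Put $\rho_n=N^{-s/(s+1)}$ and

$$W(D)=\left\{\frac{(s+1)(s+2)LN}{\pi sD}\right\}^{1/(2s+2)},\qquad \Pi(D)=\{(s+1)L\}^{1/(s+1)}\left(\frac{\pi sD}{s+2}\right)^{s/(s+1)}.$$

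Let $\hat W=W(\hat D)$. The prediction is subtracted only at the frequencies in

$$\mathcal A=\{k\in\mathbb Z^2:\ |k_1+vk_2|\ge\hat W/\ln n\ \text{ for all }v\in V\}$$

when $r>s+1$. When $r\le s+1$ we take $\mathcal A=\emptyset$. Define

$$\hat\beta_k=\langle\tilde\mu,e_k\rangle+\frac1{m|I_3|}\sum_{i\in I_3}\sum_{j=1}^m\{\tilde\varepsilon_{ij}-1(k\in\mathcal A)\,\hat G(X_{ij},O_{ij})\}\,\overline{e_k(X_{ij})}.\tag{3}$$

The improved estimator is $\hat\mu=\sum_kw_k\hat\beta_ke_k$, where $w_k=1$ for $|k|\le\ln n$ and $w_k=\{1-(|k|/\hat W)^s\}_+$ otherwise.

To describe its risk, fix a law $P_0$ that satisfies Assumptions 1 to 3 for some constant. Let $\mu_0$ and $f_0$ be its mean and design density, and let $D$ be the quantity (2) computed under $P_0$. With $\mathcal W_2$ denoting the quadratic Wasserstein distance, define the neighborhoods

$$\mathcal N(\eta,R)=\{P\in\mathcal P(R):\ |\mu-\mu_0|_s^2\le L,\ \ \mathcal W_2(P,P_0)+\|f-f_0\|_\infty+\|\mu-\mu_0\|_\infty\le\eta\}.$$

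The estimator does not depend on $P_0$, $\eta$ or $R$.

**Theorem 1.** *(Attainment) For every $R$, $\sup_{P\in\mathcal P(R)}\mathrm E\|\hat\mu-\mu\|^2=O(\rho_n)$. If $P_0$ satisfies Assumptions 1 to 3, then*

$$\lim_{\eta\to0}\lim_{R\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal N(\eta,R)}\rho_n^{-1}\,\mathrm E\|\hat\mu-\mu\|^2\le\Pi(D).$$

### 2.4 The efficiency bound

No estimator, linear or not, has a smaller constant.

**Theorem 2.** *(Efficiency bound) Suppose that $P_0$ satisfies Assumptions 1 to 3, and that*

$$v_-<\frac{Z_2-Z_1}{t_2-t_1}<v_+\qquad P_0\text{-almost surely}.\tag{4}$$

*Then, for every $\eta>0$,*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\check\mu}\sup_{P\in\mathcal N(\eta,R)}\rho_n^{-1}\,\mathrm E\|\check\mu-\mu\|^2\ge\Pi(D),$$

*where the infimum is over all estimators. Hence $\Pi(D)$ is the exact local asymptotic minimax constant at $P_0$, and $\hat\mu$ attains it.*

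**Remark 2.** Condition (4) says that no subject moves at a limiting slope for the whole time between two visits. The theorem applies in particular when the covariate happens to be exogenous under $P_0$. It then gives the best accuracy available to an analyst who does not know this.

**Remark 3.** For $a=1$ the factor is $\int\sigma^2/f$, as for independent heteroscedastic observations [4], and it is attained by ignoring the dependence. This lower bound holds a fortiori when nothing is assumed about the trajectories. For $r>s+1$ the factor is strictly smaller as soon as the other visits have any predictive value. For a smooth nondecreasing covariate we have $v_-=0$, so $a<1/2$ whatever the value of $v_+$.

## 3 Model identification

The second question raised in [13] is whether $\mu(t,z)$ depends on $t$ at all. In parametric regression, consistent model selection is incompatible with the minimax rate [22]. Here it costs nothing, even in the constant. The reason is that the hypothesis can be tested more accurately than $\mu$ can be estimated, a principle also used in [8].

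Let $\lambda_n=\rho_n/\ln n$ and $W_n=N^{1/(2s+2)}\ln n$. Compute (3) with $\mathcal A=\emptyset$ separately on two halves of $I_3$, obtaining $\hat\beta_k'$ and $\hat\beta_k''$. Put

$$T=\sum_{|k|\le W_n,\,k_1\ne0}\hat\beta_k'\,\overline{\hat\beta_k''},\qquad \bar\mu=\sum_{|k|\le W_n,\,k_1=0}\hat\beta_k'e_k.$$

Let $\hat\mu_{ora}(z)$ be the estimator that one would use if time invariance were known. If $T\le\lambda_n$ and $\|\hat\mu_{ora}-\bar\mu\|^2\le\lambda_n$, select the time-invariant model and set $\hat\mu^S=\hat\mu_{ora}$. Otherwise select the time-varying model and set $\hat\mu^S=\hat\mu$.

**Theorem 3.** *(Selection consistency and efficiency) Suppose that Assumptions 1 to 3 hold.*

*(i) If $\mu(t,z)\equiv\mu(z)$ and $\|\hat\mu_{ora}-\mu\|^2=o_p(\lambda_n)$, the time-invariant model is selected with probability tending to one.*

*(ii) If $\mu$ depends on $t$, the time-varying model is selected with probability tending to one.*

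*(iii) Uniformly over $\mathcal P(R)$, $\mathrm E\|\hat\mu^S-\mu\|^2\le\mathrm E\|\hat\mu-\mu\|^2+O(\lambda_n)$. Hence Theorem 1 also holds for $\hat\mu^S$.*

The condition in (i) is met by any estimator with the univariate rate $N^{-2s/(2s+1)}$, up to logarithmic factors.

## 4 Examples

**Example 4.1.** Let $m=2$, with independent uniform visit times. Independently of them and of each other, take $U\sim\mathcal U(0,1)$, $\Theta\sim\mathcal U(0,2\pi)$ and centered normal measurement errors of variance $1/2$. Put

$$Y(t)=\sin(\Theta+t),\qquad Z(t)=U+\tfrac12U(1-U)\cos(\Theta+t).$$

Then $Z'(t)=-\tfrac12U(1-U)Y(t)$, so the covariate falls while the response is high. Assumptions 1 to 3 and (4) hold for every $r$ with $V=[-1/8,1/8]$, and $\mu\equiv0$ by symmetry.

Given the times, the true autoregressive coefficient is $\cos(t_2-t_1)/2$. Let $g(z)=\mathrm E\{\cos(\Theta+t)\mid Z(t)=z\}$. This function is not zero, because $\mathrm{cov}\{\cos(\Theta+t),Z(t)\}=1/24$. We have $\mathrm E\{Y(u)\mid Z(t)=z\}=\sin(u-t)g(z)$. The Cholesky pseudo-responses, even when formed from the true errors and the true coefficient, therefore have pooled conditional mean

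$$-\frac12\int_0^t\cos(u-t)\sin(u-t)\,du\ g(z)=\frac14\,g(z)\sin^2t.$$

Smoothing them estimates a time-varying surface although $\mu\equiv0$. In contrast, $\hat\mu$ is consistent. Since $a<0.08$, it also removes more than 92% of the predictable variance.

**Example 4.2.** Let $m=4$ and $f\equiv1$. Let the errors be Gaussian and independent of the design, with variance 1 and common correlation $0.8$. Then $\tau^2=17/65$, and (2) gives the following values.

| Knowledge about the trajectories | $a$ | $D$ |
|---|---|---|
| $r\le s+1$, any $V$ | 1 | 1.00 |
| $r>s+1$, $V=[-1,1]$ | 0.50 | 0.63 |
| $r>s+1$, $V=[0,1]$ | 0.25 | 0.45 |
| $r>s+1$, $V=[-1/8,1/8]$ | 0.08 | 0.32 |

The average Cholesky innovation variance is $0.48$. The last two rows are smaller, although they do not use exogeneity.

## 5 Concluding remarks

Without exogeneity, the value of within-subject dependence in model (1) is decided by the smoothness and the range of slopes of the covariate trajectories. The threshold is $r=s+1$, and above it the gain is given by an angle. Slopes are measured in the units of $t$ and $z$ in which the Sobolev norm is isotropic.

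The results have some limits. They are asymptotic, and the constant $R$ tends to infinity after $n$, so they describe qualitative knowledge of smoothness together with a numerical bound on slopes. Assumption 1 allows feedback between the trajectories but excludes interventions triggered by a visit. The lower bound uses subject-specific visit densities. If the visit times are known to be independent of the trajectories, Theorems 1 and 3 still apply, but we do not claim that $\Pi(D)$ is optimal in that smaller model. That case, and adaptation to $s$ and $L$, are left for future work.

## Appendix. Proof of the main results

Except in the proof of Theorem 2, all bounds are uniform over $\mathcal P(R)$ and hold for large $n$. The symbols $C$ and $\gamma$ denote positive constants, and $\Lambda_n$ denotes a constant times a power of $\ln n$. All three may change from line to line. Put $\beta_k=\langle\mu,e_k\rangle$.

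For $D>0$ and $W=W(D)$, integration over $\mathbb R^2$ in polar coordinates gives

$$\begin{aligned}
&\frac DN\int\{1-(|k|/W)^s\}_+^2\,dk=sLW^{-2s},\qquad \frac DN\int|k|^{2s}\{(W/|k|)^s-1\}_+\,dk=L,\\
&\frac DN\int\{1-(|k|/W)^s\}_+\,dk=(s+1)LW^{-2s}=\Pi(D)\rho_n.
\end{aligned}\tag{5}$$

Let $\Delta=(\mu-\tilde\mu)(f/\tilde f-1)$. For a subject outside $I_1$, define

$$M_P(G)=\mathrm E\{\varepsilon_1/f(X_1)-G(X_1,O_1)\}^2,\qquad \tilde M(G)=\mathrm E[\{\tilde\varepsilon_1-G(X_1,O_1)\}^2\mid I_1].$$

Assumption 3 and the truncations imply $\mathrm E(\tilde\varepsilon_1^4\mid X_1,I_1)\le\Lambda_n$.

**Lemma 1.** *Under Assumption 3, $\mathrm E\|\Delta\|^2\le n^{-\gamma}\rho_n$. On an event $\Omega_n$ of probability at least $1-n^{-\gamma}$, the functions $M_P$, $\tilde M$ and $\hat M$ differ by at most $n^{-\gamma}$ on $\mathcal G_n$.*

**Proof.** We use Theorem 11.3 of [7]. Suppose there are $n_0$ independent and identically distributed observations with $|\mu|\le b$ and conditional variance at most $b^2$. Then the least squares fit over a $p$-dimensional linear space, truncated at $b$, has expected squared $L^2(f)$ error at most $Cb^2p(1+\ln n_0)/n_0$ plus eight times the squared $L^2(f)$ distance from $\mu$ to that space. This gives $\mathrm E\|\tilde\mu-\mu\|^2\le\Lambda_n\rho_n$.

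By Hoeffding's inequality, all histogram cell frequencies are within $n^{-3/8}$ of their means, except with probability smaller than any power of $1/n$. In that case $\|\tilde f-f\|_\infty\le Cn^{-1/8}$. Since always $\|\Delta\|_\infty\le\Lambda_n$, the first claim follows.

The same bounds give $\mathrm E\{\tilde\varepsilon_1-\varepsilon_1/f(X_1)\}^2\le n^{-\gamma}$, and hence $\mathrm E\max_{\mathcal G_n}|\tilde M-M_P|\le n^{-\gamma}$. The fourth moment bound and $|\mathcal G_n|\le\ln n$ give $\mathrm E\max_{\mathcal G_n}|\hat M-\tilde M|\le\Lambda_nn^{-1/2}$. Markov's inequality completes the proof. □

The next lemma takes the place of exogeneity. Put $b_k(G)=\mathrm E\{G(X_1,O_1)\overline{e_k(X_1)}\}$.

**Lemma 2.** *Suppose that Assumptions 1 to 3 hold with $r>s+1$. There are $\epsilon>0$ and an integer $p$ such that, for all large $W$ and all $G\in C_c^\infty((0,1)^2\times\mathbb R^{3m-3})$,*

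$$\sum_{k\in\mathcal A_W}|b_k(G)|^2\le C\|G\|_{C^p}^2W^{-2s-2\epsilon},\qquad \mathcal A_W=\Big\{k:\ |k|\le W,\ \min_{v\in V}|k_1+vk_2|\ge W^{1-\epsilon}\Big\}.$$

**Proof.** We may assume $r\le s+2$. Take $\epsilon=(r-s-1)/(2r+1)<1/5$ and $h=W^{-1+2\epsilon}$, so that $Wh^r=W^{-s-\epsilon}$. Let $\psi=\sum_{k\in\mathcal A_W}c_k\bar e_k$ with $\sum|c_k|^2=1$. By duality, it suffices to show that

$$|\mathrm E\{G(X_1,O_1)\psi(X_1)\}|\le C\|G\|_{C^p}W^{-s-\epsilon}.$$

Note that $\|\psi\|_\infty\le\sum|c_k|\le3W$ and $\|\partial_z\psi\|\le2\pi W$.

Extend $Z$ and $q_1$ to $\mathbb R$ with comparable $C^r$ norms. Convolve them at scale $h$ with a smooth compactly supported kernel of order greater than $r$. Since $r>2$, the resulting functions satisfy

$$|Z_h-Z|+|q_h-q_1|\le Ch^r,\quad |Z_h'-Z'|\le Ch,\quad |Z_h^{(l+2)}|+|q_h^{(l)}|\le C_lh^{-l}\quad(l\ge0).$$

First replace $Z(t_1)$ by $Z_h(t_1)$ in $G\psi$. Because $f\le R$ and $\psi$ is periodic, the expectation changes by at most

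$$\|G\|_{C^1}\int_{|u|\le Ch^r}\mathrm E\,(|\psi|+|\partial_z\psi|)(t_1,Z_1+u)\,du\le C\|G\|_{C^1}Wh^r.$$

Next condition on $\xi,t_2,\dots,t_m$. This fixes $O_1$ and leaves $t_1$ with density $q_1$. Replacing $q_1$ by $q_h$ costs at most $C\|G\|_\infty Wh^r$. What remains is

$$\sum_{k\in\mathcal A_W}c_k\int_0^1g(t)e^{-2\pi\mathrm i\varphi_k(t)}dt,\qquad g(t)=G(t,Z_h(t),O_1)q_h(t),\quad\varphi_k(t)=k_1t+k_2Z_h(t).$$

The function $g$ has compact support in $(0,1)$, and $|g^{(l)}|\le C_l\|G\|_{C^l}h^{-l}$. For large $W$,

$$|\varphi_k'|\ge W^{1-\epsilon}-CW^{2\epsilon}\ge W^{1-\epsilon}/2,\qquad |\varphi_k^{(l+1)}|\le C_lW^{2\epsilon}h^{-l}\quad(l\ge1).$$

Hence $|(1/\varphi_k')^{(l)}|\le C_lW^{\epsilon-1}h^{-l}$. Each integration by parts replaces $g$ by $\{g/(2\pi\mathrm i\varphi_k')\}'$ and gains a factor $W^{\epsilon-1}h^{-1}=W^{-\epsilon}$. After $p$ steps the sum is at most $C\|G\|_{C^p}W^{1-p\epsilon}$ in modulus. Take $p\ge(s+2)/\epsilon$. □

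**Proof of Theorem 1.** Let $\mathrm E'$ denote expectation given $I_1$ and $I_2$. From (3),

$$\mathrm E'\hat\beta_k=\beta_k+\langle\Delta,e_k\rangle-1(k\in\mathcal A)\,b_k(\hat G).\tag{6}$$

Write $\hat\mu-\mu=\Xi_1+\Xi_2+\Xi_3$, where the three terms have Fourier coefficients

$$(w_k-1)\beta_k,\qquad w_k(\hat\beta_k-\mathrm E'\hat\beta_k),\qquad w_k(\mathrm E'\hat\beta_k-\beta_k).$$

The cutoff $\hat W$ is always within a factor $\Lambda_n$ of $N^{1/(2s+2)}$, so $\hat W/\ln n\ge\hat W^{1-\epsilon}$ for any fixed $\epsilon>0$. Lemmas 1 and 2 therefore give $\mathrm E\|\Xi_3\|^2=o(\rho_n)$. By Minkowski's inequality it remains to bound $\mathrm E'\|\Xi_1+\Xi_2\|^2=\|\Xi_1\|^2+\mathrm E'\|\Xi_2\|^2$.

For the bias,

$$\|\Xi_1\|^2\le\hat W^{-2s}\sum_{|k|>\ln n}|k|^{2s}|\beta_k|^2.\tag{7}$$

The sum is at most $R^2$ on $\mathcal P(R)$. It is at most $L+o(1)$ on $\mathcal N(\eta,R)$, because the corresponding tail for the fixed function $\mu_0$ tends to zero.

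For the variance, let $\mathcal B$ be $\mathcal A$ or its complement, and let $A_j$ be the corresponding expression in braces in (3). With $F=\sum_{k\in\mathcal B}w_k^2e_k$,

$$\sum_{k\in\mathcal B}w_k^2\,\mathrm E'\Big|\sum_jA_j\overline{e_k(X_j)}\Big|^2=m\,\mathrm E'A_1^2\sum_{k\in\mathcal B}w_k^2+\sum_{j\ne j'}\mathrm E'\{A_jA_{j'}F(X_{j'}-X_j)\}.$$

The triangle inequality in $k_2$ and Parseval's identity in $k_1$ give $\int_0^1\sup_z|F(t,z)|^2dt\le(2\hat W+1)^3$. Given $\xi$ and $t_j$, the density of $t_{j'}$ is at most $R$. By the Cauchy–Schwarz inequality, each cross term is at most $\Lambda_n\hat W^{3/2}$. Thus

$$\mathrm E'\|\Xi_2\|^2\le\frac1{m|I_3|}\Big\{\tilde M(0)\sum_{k\notin\mathcal A}w_k^2+\tilde M(\hat G)\sum_{k\in\mathcal A}w_k^2+\Lambda_n\hat W^{3/2}\Big\}.\tag{8}$$

Both (7) and (8) are always at most $\Lambda_n\rho_n$, so the complement of $\Omega_n$ contributes $o(\rho_n)$.

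When $r>s+1$, the complement of $\mathcal A$, scaled by $1/\hat W$, shrinks to the double cone $\{k:k_1+vk_2=0\text{ for some }v\in V\}$. This cone contains the fraction $a$ of all directions. When $r\le s+1$, we have $\mathcal A=\emptyset$ and $a=1$. In both cases the two sums in (8) are asymptotically $a$ and $1-a$ times $\int\{1-(|k|/\hat W)^s\}_+^2dk$.

On $\Omega_n$ we have $\hat D\le C$ and $a\tilde M(0)+(1-a)\tilde M(\hat G)\le\{1+o(1)\}\hat D$. Since $m|I_3|/N\to1$, (5) gives $\mathrm E'\|\Xi_2\|^2\le\{1+o(1)\}sL\hat W^{-2s}$ on $\Omega_n$. Together with (7), this proves the first claim. For $P\in\mathcal N(\eta,R)$ it gives, on $\Omega_n$,

$$\mathrm E'\|\Xi_1+\Xi_2\|^2\le\{1+o(1)\}\Pi(\hat D)\rho_n.$$

Fix a member $G$ of the sequence $G_1,G_2,\dots$. On $\Omega_n$,

$$\hat D\le aM_P(0)+(1-a)M_P(G)+o(1).$$

The function $\{Y_1-\mu_0(X_1)\}/f_0(X_1)-G(X_1,O_1)$ of the data is continuous with at most linear growth, so its second moment is $\mathcal W_2$-continuous. Replacing $(\mu_0,f_0)$ by $(\mu,f)$ changes its $L^2(P)$ norm by $O(\eta)$, uniformly in $R$. Hence $M_P(G)\to M_{P_0}(G)$ as $\eta\to0$, uniformly in $R$ and $P\in\mathcal N(\eta,R)$, and likewise for $G=0$.

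Finally, under $P_0$ we have $M_{P_0}(0)=\int\sigma^2/f_0$. The sequence $G_l$ is dense in $L^2$ of the law of $(X_1,O_1)$, so $\inf_lM_{P_0}(G_l)=\int\tau^2/f_0$. This proves the second claim. □

**Proof of Theorem 2.** We may assume $D>0$. Call $r>s+1$ the smooth case and $r\le s+1$ the rough case. We choose, in this order, a small $\delta$ with $1/\delta$ an integer, a large integer $J$, and a small $\omega>0$. Then $n\to\infty$. Constants $C_0$ depend on none of these quantities, while constants $C$ may depend on $\delta$ and $J$. The value of $R$ may depend on $\delta$, $J$ and $\omega$.

*Step 1: Coarsening $P_0$.* Choose a $C^\infty$ density $f_*$ with $|f_*/f_0-1|\le\delta$. Divide the unit square into cells of side $1/J$. Draw a subject from $P_0$, and let $c_j$ be the cell containing $X_j$. Let $B$ be the event that, for all $j\ne j'$, the closed cells $c_j$ and $c_{j'}$ have disjoint time ranges and every segment joining them has slope in $V$. By (4), $\Pr(B)\to1$ as $J\to\infty$.

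Let $[\varepsilon_j]$ be $\varepsilon_j$ truncated to $[-J,J]$. Put

$$U_j=[\varepsilon_j]-\alpha(c_j),\qquad \alpha(c)=\mathrm E([\varepsilon_1]\mid c_1=c,B),$$

with $\alpha(c)=0$ if the condition has probability zero. Write $p_c=\Pr(B\mid c_1=c)$. Since $\mathrm E(\varepsilon_1\mid c_1)=0$ and $\mathrm E(\varepsilon_1^2\mid c_1)\le C_0$,

$$p_c|\alpha(c)|\le C_0\{J^{-1}+(1-p_c)^{1/2}\},\qquad p_c\alpha(c)^2\le C_0.$$

Use the first bound when $p_c\ge1/2$ and the second otherwise. This gives $p_c\alpha(c)^2\le C_0(J^{-2}+1-p_c)$, and consequently

$$U_11_B\to\varepsilon_1\quad\text{in }L^2\text{ as }J\to\infty.\tag{9}$$

Let $Q$ be $(1-2\delta)^4$ times the law of $(\mathbf c,\mathbf U)=(c_j,U_j)_{j\le m}$ restricted to $B$. It is an exchangeable sub-probability measure. Define two types of residual,

$$U_j^{(1)}=U_j,\qquad U_j^{(2)}=U_j-\mathrm E_Q(U_j\mid\mathbf c,\mathbf U_{-j}),$$

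where $\mathbf U_{-j}$ omits $U_j$. For $i\in\{1,2\}$ and each cell $c$,

$$\int_{c_1=c}U_1^{(i)}dQ=0,\qquad u_c^{(i)}:=\int_{c_1=c}(U_1^{(i)})^2dQ=\int_{c_1=c}U_1U_1^{(i)}dQ.\tag{10}$$

Put $d_c^{(i)}=J^2u_c^{(i)}/\max_cf_*^2$, where the maximum is over the cell, and let $D^{(i)}=J^{-2}\sum_cd_c^{(i)}$. The variable $U_1^{(2)}1_B$ equals $U_11_B$ minus a function of $(X_1,O_1)$. Hence (9) gives, for large $J$,

$$D^{(1)}\ge(1-C_0\delta)\int\frac{\sigma^2}{f_0},\qquad D^{(2)}\ge(1-C_0\delta)\int\frac{\tau^2}{f_0},\qquad D^{(2)}\le D^{(1)}\le C_0.$$

Let $V_\delta=[v_-+\delta,v_+-\delta]$ in the smooth case and $V_\delta=\mathbb R$ in the rough case. Put

$$a_\delta=\frac1\pi\int_{V_\delta}\frac{dv}{1+v^2},\qquad D_*=a_\delta D^{(1)}+(1-a_\delta)D^{(2)},\qquad W=W(D_*).$$

Then $D_*\ge(1-C_0\delta)D$ and $N\asymp W^{2s+2}$.

*Step 2: Perturbations of the mean.* The core of a cell is the concentric closed square of side $(1-2\delta)/J$. Tile the cores by square blocks of side $1/H$. In the smooth case take $H=J/\delta$. In the rough case let $H$ be the largest multiple of $J/\delta$ not exceeding $\omega W$. In both cases $H/W\le\omega$ for large $n$. Let

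$$\mathcal K=\{k\in H\mathbb Z^2:\ |k|<W,\ |k_2|\ge\delta W\}.$$

A frequency $k\in\mathcal K$ has type 1 if $-k_1/k_2\in V_\delta$, and type 2 otherwise. An index $l$ consists of a block and a frequency $k\in\mathcal K$. If the block lies in cell $c$ and $k$ has type $i$, write $u_l=u_c^{(i)}$ and $d_l=d_c^{(i)}$. Discard the indices with $u_l=0$. At most $CW^2$ indices remain.

On the block of $l$, let $\phi_l(x)$ be $\sqrt2H\cos(2\pi k\cdot x)$ if $k_2>0$, and $\sqrt2H\sin(2\pi k\cdot x)$ if $k_2<0$. Let $\Phi_l=-(2\pi k_2)^{-2}\partial_z\phi_l$ there, so that $\partial_z\Phi_l=\phi_l$. Set both functions to zero off the block. The $\phi_l$ are orthonormal, and the $\Phi_l$ are orthogonal with norms at most $C/W$.

Fix $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Let $\chi_l$ be its copy on the block of $l$. Define

$$\Psi_l=f_*\chi_l\Phi_l,\qquad \psi_l=\frac{\partial_z\Psi_l}{f_*}=\chi_l\phi_l+\frac{\partial_z(f_*\chi_l)}{f_*}\Phi_l,\qquad \psi_\theta=\sum_l\theta_l\psi_l.$$

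The coefficient of $\Phi_l$ depends only on the block and is at most $CH$ in modulus. We obtain

$$\|\psi_\theta\|^2\le(1+C\omega)\sum_l\theta_l^2,\qquad\langle\psi_l,\phi_l\rangle\ge1-2\delta-C\omega,\qquad|\psi_l|_u\le(1+C\omega)|k|^u\quad(0<u\le2s).\tag{11}$$

The first two bounds follow from orthogonality and $\phi_l^2\le2H^2$. For the third, take first an even integer $u\ge2s$, and apply the corresponding power of the Laplacian using Leibniz's rule. A derivative that falls on $\chi_l$ or $f_*$ costs at most $CH\le C\omega|k|$ in place of $|k|$. Hölder's inequality then interpolates between this $u$ and the $L^2$ bound.

*Step 3: A base law.* Let the $\kappa_c$ be translates of one $C^\infty$ density, such that $\kappa_c$ has compact support inside the open cell $c$ and equals its maximum $\bar\kappa$ on a neighborhood of the core. Then $J^2\le\bar\kappa\le J^2(1-2\delta)^{-2}$. Choose $b>0$ so small that every translation by $(u,vu)$, with $|u|\le3b$ and $v\in V$, keeps the support of $\kappa_c$ inside the open cell and the core inside $\{\kappa_c=\bar\kappa\}$.

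A *regular subject* is generated as follows. Draw $(\mathbf c,\mathbf U)$ from $Q$. Independently for each $j$, draw an anchor point from $\kappa_{c_j}$ and choose a slope $v_j$. In the rough case, $v_j$ is the midpoint of $V$. In the smooth case, $v_j=-k_1/k_2$, where $k=k^{(j)}$ is uniform among the $K\le CW^2$ frequencies of type 1. Let $\ell_j$ be the line through the anchor with slope $v_j$.

Keep the part of $\ell_j$ within time $3b$ of its anchor. Join consecutive pieces by segments, and extend the result by constants. Convolve with a fixed symmetric $C^\infty$ density supported in $[-b,b]$. By the definition of $B$, and since $0\in V$, the resulting trajectory $Z$ has values in $[0,1]$ and slopes in $V$. Its derivatives of each order are bounded uniformly in $n$, and it coincides with $\ell_j$ within time $2b$ of the anchor.

Let $t_j$ be the anchor time plus an independent variable with a fixed $C^\infty$ density supported in $[-b,b]$. Put $Y(t)=\mu_0(t,Z(t))+U_j$ on the time range of $c_j$, and $\nu_j=0$. Given $(\mathbf c,\mathbf U)$, the $X_j$ are independent, with densities $g_{c_j}$ that are mixtures of translates of $\kappa_{c_j}$. Thus $g_c$ is supported in $c$, is at most $\bar\kappa$, and equals $\bar\kappa$ on the core. The same is true conditionally on $k^{(j)}$.

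Regular subjects contribute $f_1=\sum_cQ(c_1=c)g_c$ to the density of $X_1$. On cell $c$ we have $f_1\le(1-2\delta)^2\max_cf_0\le(1-2\delta)f_*$ for large $J$. Hence $f_2=f_*-f_1$ is bounded below, and its derivatives are bounded uniformly in $n$. Give the remaining probability to *filler subjects*. A filler has a constant trajectory $z$ with density proportional to $\int f_2(t,z)dt$. Its visit times are independent with density proportional to $f_2(\cdot,z)$, and $Y(t)=\mu_0(t,z)$.

The resulting law $P_*$ has design density $f_*$ and, by (10), mean $\mu_0$. The construction also couples $P_*$ with $P_0$. A regular subject keeps its cells, and its errors are controlled by (9). A filler occurs with probability at most $9\delta$ for large $J$. The continuity of $\mu_0$ and the fourth moment bound therefore give $\mathcal W_2(P_*,P_0)\le C_0\delta^{1/4}$ for large $J$.

*Step 4: The least favorable family.* We let the statistician also observe whether a subject is regular and, if so, its $(\mathbf c,\mathbf U)$. This can only reduce the minimax risk. For an index $l$ of type $i$, put

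$$S_l=\frac1{\bar\kappa u_l}\sum_{j=1}^mU_j^{(i)}\partial_z\Psi_l(X_j)$$

for regular subjects, and $S_l=0$ for fillers. For $\max_l|\theta_l|\le CN^{-1/2}$, define $dP_\theta=(1+\sum_l\theta_lS_l)\,dP_*$.

At any point at most $C(W/H)^2$ of the $\psi_l$ are nonzero, and each is at most $CH$ in modulus. Therefore

$$\Big\|\sum_l\theta_lS_l\Big\|_\infty+\|\psi_\theta\|_\infty\le CW^{1-s}\to0.\tag{12}$$

Since $g_c$ is constant on each core, $\int g_c\,\partial_z\Psi_l=0$. So $P_\theta$ is an exchangeable probability measure, and the terms of $S_l$ with $j\ne1$ do not affect the law of $(X_1,Y_1)$. By (10), the term with $j=1$ leaves the density of $X_1$ unchanged, and it adds $\theta_l\partial_z\Psi_l(x)\,dx$ to $\mathrm E\{Y_1-\mu_0(X_1);X_1\in dx\}$. Hence, exactly,

$$f_\theta=f_*,\qquad\mu_\theta=\mu_0+\psi_\theta.$$

A regular subject has at most one visit in any cell, so

$$\mathrm E_*S_l^2=\frac{m\int f_*^2\psi_l^2}{\bar\kappa u_l}\le(1+C\omega)\frac m{d_l}.$$

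By (12), the Fisher information for $\theta_l$ in $n$ subjects is therefore at most

$$\{1+C\omega+o(1)\}N/d_l.\tag{13}$$

*Step 5: The laws $P_\theta$ satisfy Assumptions 1 and 2.* Put

$$\Psi^{(i)}=2m\sum_{l\text{ of type }i}\frac{\theta_l\Psi_l}{\bar\kappa u_l}.$$

Then $P_\theta$ is the equal mixture, over $j\le m$ and $i\in\{1,2\}$, of the laws obtained from $P_*$ by weighting regular subjects with $1+U_j^{(i)}\partial_z\Psi^{(i)}(X_j)$. A mixture label can be included in $\xi$, so it suffices to represent each of these laws.

For $i=2$ we change the response. The weight has mean one given $(\mathbf c,\mathbf U_{-j},X_1,\dots,X_m)$. It therefore changes only the conditional law of $U_j$, to a law that depends on $(\mathbf c,\mathbf U_{-j},X_j)$. Include an independent uniform variable in $\xi$. On the time range of $c_j$, replace $U_j$ in the definition of $Y(t)$ by the corresponding quantile of that law at $X_j=(t,Z(t))$. This is the required representation.

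For $i=1$ we move the covariate. In the rough case let $\Psi=U_j\Psi^{(1)}$. In the smooth case let $\Psi$ be $KU_j$ times the part of $\Psi^{(1)}$ with frequency $k^{(j)}$, so that its average over $k^{(j)}$ is $U_j\Psi^{(1)}$. In both cases $\Psi$ is supported in the cores, and $\|\Psi\|_{C^1}\le CW^{1-s}\to0$. Replace $\ell_j(t)$ by $\ell_j(t)+y(t)$, where $y$ is the unique solution of

$$y(t)+\Psi(t,\ell_j(t)+y(t))=0.\tag{14}$$

Keep the formula $Y(t)=\mu_0(t,Z(t))+U_j$, now with the new trajectory.

The map $(t,z)\mapsto(t,z+\Psi(t,z))$ takes the new $X_j$ to the old one. It is increasing in $z$ and is the identity off the cores, so it maps each core onto itself. The old conditional density of $X_j$ is constant on each core. By a change of variables, the new density is the old one times $1+\partial_z\Psi$. This is the required weight, after averaging over $k^{(j)}$ in the smooth case.

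It remains to check the new trajectory. Implicit differentiation of (14) gives $\|y\|_{C^1}\to0$.

In the rough case, $H\asymp W$ and the sum defining $\Psi$ has boundedly many terms on each block, with constants that now depend on $\omega$. Hence $\|\Psi\|_{C^p}=O(N^{-1/2}W^p)=O(W^{p-s-1})$ for integers $p\ge0$. By interpolation, $\|\Psi\|_{C^{s+1}}=O(1)$. Repeated differentiation of (14) gives $\|y\|_{C^{s+1}}=O(1)$, which suffices because $r\le s+1$.

In the smooth case, $H$ is fixed and $\Psi(x)=k_2^{-1}A(x)\varphi(k\cdot x)$, where $k=k^{(j)}$ and $\varphi$ is $\sin(2\pi\cdot)$ or $\cos(2\pi\cdot)$. Here $\|A\|_{C^p}=O(KN^{-1/2})=o(1)$ for every $p$. By the choice of slope, $k\cdot(t,\ell_j(t))$ equals a constant $\zeta$. So $\tilde y=k_2y$ solves

$$\tilde y+A(t,\ell_j(t)+\tilde y/k_2)\,\varphi(\zeta+\tilde y)=0.$$

No large frequency remains in this equation. The second term and all its partial derivatives in $(t,\tilde y)$ tend to zero uniformly. Hence $\|y\|_{C^p}\to0$ for every $p$.

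In both cases, multiply $y$ by a fixed smooth cutoff that equals one within time $b$ of the anchor and vanishes beyond $2b$. This does not change the observations. The slope $v_j$ is at distance at least $\delta$ from the ends of $V$, and the piece of $\ell_j$ stays a fixed distance inside its cell. For large $n$ the new trajectory therefore has values in $[0,1]$ and slopes in $V$. Its $C^r$ norm is bounded uniformly in $n$ and $\theta$, as required.

The responses under $P_\theta$ are bounded, and $\mathcal W_2(P_\theta,P_*)\to0$ by (12). Thus, if $\delta$ is small enough in terms of $\eta$, there is an $R$ such that, for large $n$,

$$|\psi_\theta|_s^2\le L\quad\Longrightarrow\quad P_\theta\in\mathcal N(\eta,R).\tag{15}$$

*Step 6: The Bayes risk.* Fix a symmetric, compactly supported $C^1$ density with variance at most 1 and Fisher information at most $1+\delta$. A smoothly truncated normal density will do. Let $\vartheta_l$ be independent draws from it, and set

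$$\theta_l=\varsigma_l\vartheta_l,\qquad\varsigma_l^2=\frac{d_l}N\{(W/|k|)^s-1\}\le\frac CN.$$

Each cell has $(1-2\delta)^2H^2/J^2$ blocks. So for any function $F$,

$$\sum_ld_lF(k)=(1-2\delta)^2\sum_{i=1}^2D^{(i)}H^2\sum_{k\in\mathcal K\text{ of type }i}F(k).$$

After scaling by $W$, the inner sums are Riemann sums of mesh at most $\omega$. The omitted part $\{|k_2|<\delta W\}$ of the disc has area at most $4\delta W^2$. For sufficiently small $\omega$, (5) and (11) therefore give

$$\mathrm E|\psi_\theta|_s^2\le(1-\delta)L,\qquad\sum_l\frac{d_l}N\{1-(|k|/W)^s\}\ge(1-C_0\delta)\Pi(D)\rho_n.\tag{16}$$

Let $\langle\cdot,\cdot\rangle_s$ be the bilinear form associated with $|\cdot|_s$. The dual of the first bound in (11) gives $\sum_{l'}\langle\psi_l,\psi_{l'}\rangle_s^2\le C|\psi_l|_{2s}^2\le CW^{4s}$. Hence

$$\mathrm{var}(|\psi_\theta|_s^2)\le CN^{-2}\sum_{l,l'}\langle\psi_l,\psi_{l'}\rangle_s^2\le CN^{-2}W^{4s+2}\to0.$$

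So the condition in (15) has prior probability tending to one. All the $\mu_\theta$ lie in an $L^2$ ball about $\mu_0$ of squared radius $C\rho_n$, and projecting an estimator onto this ball does not increase its loss. For projected estimators, the values of $\theta$ that violate the condition contribute $o(\rho_n)$. The minimax risk is therefore at least the Bayes risk minus $o(\rho_n)$.

We now use the van Trees inequality [5]. Consider a regular one-parameter family with information $I(\theta)$, and a compactly supported $C^1$ prior density with information $I_0$. Then every estimator of a smooth function $g(\theta)$ has Bayes risk at least $(\mathrm Eg')^2/\{\mathrm EI(\theta)+I_0\}$. Our family is regular, since its density is affine in $\theta$ and bounded away from zero.

Apply the inequality to $\langle\mu_\theta,\phi_l\rangle$ as a function of $\theta_l$, conditionally on the other coordinates. By Bessel's inequality, (11) and (13), the Bayes risk is at least

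$$(1-C_0\delta)\sum_l\frac1{N/d_l+\varsigma_l^{-2}}=(1-C_0\delta)\sum_l\frac{d_l}N\{1-(|k|/W)^s\}$$

for small $\omega$ and large $n$. By (16), this is at least $(1-C_0\delta)\Pi(D)\rho_n$. Since $\delta$ can be taken arbitrarily small, the theorem follows. □

**Proof of Theorem 3.** Let $\mu^\circ(z)=\int_0^1\mu(t,z)dt$ and $\Gamma=\|\mu-\mu^\circ\|$. Given $I_1$, the vectors $(\hat\beta_k')$ and $(\hat\beta_k'')$ are independent. By (6), both have means $\beta_k+\langle\Delta,e_k\rangle$. Since $\mathrm E\{|\tilde\varepsilon_1\psi(X_1)|^2\mid I_1\}\le\Lambda_n\|\psi\|^2$ for every $\psi$, their covariance matrices have operator norm at most $v_n=\Lambda_n/n$. Note that $W_nv_n=o(\lambda_n)$ and $W_n^{-2s}=o(\lambda_n)$.

Write $\tilde\Gamma^2=\mathrm E(T\mid I_1)$ with $\tilde\Gamma\ge0$. Then

$$|\tilde\Gamma-\Gamma|\le\|\Delta\|+RW_n^{-s},\qquad\mathrm{var}(T\mid I_1)\le2v_n\tilde\Gamma^2+9W_n^2v_n^2.$$

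By Lemma 1, $\mathrm E(\tilde\Gamma-\Gamma)^2=o(\lambda_n)$ and

$$\mathrm E\|\bar\mu-\mu^\circ\|^2\le3W_nv_n+\mathrm E\|\Delta\|^2+R^2W_n^{-2s}=o(\lambda_n).$$

If $\Gamma=0$, these bounds give $T=o_p(\lambda_n)$ and $\|\bar\mu-\mu\|^2=o_p(\lambda_n)$, which proves (i).

In general, apply Chebyshev's inequality when $\tilde\Gamma^2>2\lambda_n$. This gives

$$\tilde\Gamma^2\Pr(T\le\lambda_n\mid I_1)\le2\lambda_n+8v_n+18W_n^2v_n^2/\lambda_n\le3\lambda_n.$$

Hence $\Gamma^2\Pr(T\le\lambda_n)\le7\lambda_n$, which proves (ii). When the time-invariant model is selected,

$$\|\hat\mu^S-\mu\|^2=\Gamma^2+\|\hat\mu_{ora}-\mu^\circ\|^2\le\Gamma^2+2\lambda_n+2\|\bar\mu-\mu^\circ\|^2.$$

The expected loss on this event is therefore $O(\lambda_n)$, which proves (iii). □
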